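# Tracking Malicious Activity That Reacts: Nearly Tight Space Bounds against Adaptive Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

Venkataraman, Blum, Song, Sen and Spatscheck showed that about $k/\epsilon^2$ stored prefixes suffice to classify IP addresses within a factor $1+O(\epsilon)$ of the best changing $k$-leaf prefix tree. We determine the space needed when the attacker sees the classifier's past decisions and reacts to them. The answer is $k/\epsilon^{2/3}$ bits, up to factors polynomial in the address length and logarithmic in the other parameters, including the horizon. The upper bound comes from a new algorithm that keeps a hidden sample of prefixes and lets each sampled entry influence at most one prediction. The lower bound holds for all randomized algorithms, provided that $\epsilon$ is below a constant, $k\ge\log_2(1/\epsilon)$, and the address space and horizon are large enough. Both bounds extend to sleeping experts with bounded losses and $D$ experts awake per round. There the space for average regret $\epsilon$ is $k(D/\epsilon)^{2/3}$, up to logarithmic factors, in the range $2\log_2(1/\epsilon)\le D\le(1000\epsilon)^{-2}$.

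## 1 Introduction

A spam filter is used against people who watch it. A sender whose mail is blocked can tell, and can change what that address sends next. With unlimited memory this does little harm, since the classical experts algorithms keep their guarantees against adaptive opponents. With limited memory it matters, because each decision reveals something about what the filter has stored.

In this paper, we ask how much space a prefix-based classifier needs against such an attacker. We give an algorithm and a lower bound that meet at $k/\epsilon^{2/3}$.

### 1.1 Background

Venkataraman et al. [17] modeled the search for malicious regions of the Internet as online pruning of a known decision tree [10], whose leaves are the IP addresses. They identified two difficulties: the tree is too large to store, and the best pruning changes over time. Their algorithm, TrackIPTree, combines sleeping experts [3, 7] with paging and keeps $O(k\epsilon^{-2}\log(k/\epsilon))$ leaves. It makes at most $1+3\epsilon$ times as many mistakes as any adaptive tree with $k$ leaves, plus $O(1/\epsilon)$ per label change and $O(k\epsilon^{-3}\log(k/\epsilon))$ per reconfiguration. This is the best published space bound that we know for the problem.

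The memory cost of learning from $n$ unstructured experts has since been studied in depth [13, 14, 16, 18]. Against an adaptive adversary, Peng and Rubinstein [13] obtain average regret $\epsilon$ in space $\tilde O(\sqrt n/\epsilon)$, and show that about $\sqrt n$ space is necessary. These results do not settle the problem of [17]. If each pruning is an expert, then $n$ is exponential in $k$. Any useful bound has to exploit the fact that a tree is assembled from $k$ rules and that few rules apply to a given address.

### 1.2 Contributions

Let $d$ be the address length and $T$ the known number of rounds. Throughout, the true label is revealed after each prediction. For prefix trees, $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $d$ and logarithmic in the other parameters.

**An algorithm** (Theorem 3.1, Corollary 5.1). With $\tilde O(k/\epsilon^{2/3})$ bits, our algorithm makes at most $(1+\epsilon)M+\tilde O(N/\epsilon)$ mistakes with high probability. This holds simultaneously for every changing tree that has at most $k$ leaves at a time, creates $N$ labeled leaves in total, and makes $M$ mistakes. The attacker may see all past predictions. Compared with [17], the power of $1/\epsilon$ falls from $2$ to $2/3$ in the space, and from $3$ to $1$ in the cost of a reconfiguration. Our bounds do contain factors of $d$ and $\log T$, which theirs do not.

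**A lower bound** (Theorem 4.1). Every randomized algorithm needs $\Omega(k\epsilon^{-2/3}/\log(1/\epsilon))$ bits for regret $\epsilon T$, even against a fixed tree. This assumes $\epsilon\le10^{-3}$, $k\ge\log_2(1/\epsilon)$, $2^d\ge k\epsilon^{-2/3}$ and $T\ge k/\epsilon^2$. The attacker only has to make an address behave neutrally for a while after it is blocked.

**The minimax regret** (Corollary 5.2). With $S\ge k$ bits, the minimax regret against fixed $k$-leaf trees is
$$\tilde\Theta\big(\sqrt{kT}+T\,(k/S)^{3/2}\big),$$
provided that $\log_2T\le k\le T$ and $2^d\ge k^{2/3}T^{1/3}$.

Our algorithm does not use the tree structure. It applies to any pool of sleeping experts with at most $D$ awake per round, and stores about $k(D+(D/\epsilon)^{2/3})$ expert names, however large the pool is. Theorem 4.1 shows that the dependence on $D$ is also nearly optimal when $2\log_2(1/\epsilon)\le D\le(1000\epsilon)^{-2}$.

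## 2 Definitions and Preliminaries

**The game.** There is a pool of *specialists*, or sleeping experts. In round $t$, the attacker chooses a nonempty set of at most $D$ awake specialists, an action recommended by each, and a loss function $\ell_t$ from actions to $[0,1]$. The learner sees the awake specialists and their recommendations, and outputs one of the recommended actions, $\hat y_t$. It then sees the losses of all the recommended actions. Losses have $O(\log T)$ binary digits.

We write $\ell_t(v)$ for the loss of the action recommended by $v$, and $L=\sum_t\ell_t(\hat y_t)$. Under *classification loss*, there is a true label $y_t$, and $\ell_t(y)$ is $0$ for $y=y_t$ and $1$ otherwise.

The attacker is *adaptive*: its move in round $t$ may depend on $\hat y_1,\dots,\hat y_{t-1}$. It does not see the learner's memory. A learner uses $S$ bits if it carries at most $S$ bits from one round to the next.

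**Comparators.** A *$k$-schedule* is a set of pairs $(v,I)$, each consisting of a specialist and an interval of rounds, with two properties:

1. Each round lies in at most $k$ of the intervals.
2. In each round $t$, exactly one pair has $t\in I$ and $v$ awake.

The schedule incurs that specialist's loss in round $t$. We write $M$ for its total loss and $N$ for its number of pairs. It is *static* if every interval is $[1,T]$. Schedules may be chosen in hindsight.

**IPtrees.** An IPtree is a pruning of the binary tree of $d$-bit addresses, with a label in $\{0,1\}$ on each leaf. Take one specialist for each (prefix, label) pair. It is awake when the current address matches the prefix, and it recommends its label. Thus $D=2(d+1)$.

A changing IPtree with at most $k$ leaves at a time is a $k$-schedule, with one pair for the lifetime of each labeled leaf. In particular, an adaptive tree of [17] with $\Delta$ label changes and $R$ reconfigurations has $N\le2k(R+1)+\Delta$.

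**Concentration.** Ville's inequality says that a nonnegative supermartingale ever exceeds $e^\lambda$ times its initial value with probability at most $e^{-\lambda}$. Suppose that, given the past, $Y_t$ is a sum of independent Bernoulli variables with total mean $\Lambda_t$. Then the exponentials of $\sum(Y_t-(e-1)\Lambda_t)$ and of $\sum((1-1/e)\Lambda_t-Y_t)$ are supermartingales. Hence each of the inequalities
$$\sum Y_t\le2\sum\Lambda_t+\lambda,\qquad\qquad\sum\Lambda_t\le2\sum Y_t+2\lambda\tag{1}$$
holds for all partial sums, except with probability $e^{-\lambda}$. We write $(x)_+=\max\{x,0\}$.

## 3 Algorithms and Analysis

Our algorithm, ProbeAndHold, has a public part and a hidden part. The public part is a *table* of weighted specialists, which proposes a tentative action $\tilde y_t$. The hidden part is a set of *probes*. A probe watches one specialist until a random deadline. It then has one chance to override the tentative action and one chance to nominate its specialist for the table, after which it is deleted.

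The analysis rests on a cancellation. If the table falls behind a specialist that it has not kept, the probes produce nominations. Too many nominations can push good specialists out of the table. But the overrides earn a profit proportional to the number of nominations, and this profit pays for the evictions.

An awake specialist *dissents* in round $t$ if its recommendation differs from $\tilde y_t$. Its *reward* is
$$r_t(v)=\ell_t(\tilde y_t)-\ell_t(v)\in[-1,1],$$
and we set $r_t(v)=0$ when $v$ is asleep. A round is *free* if $\ell_t(\tilde y_t)=0$ and every dissenter has loss $1$. Otherwise it is *charged*. In a free round every dissenter has reward $-1$. Under classification loss, the charged rounds are exactly the mistakes of the tentative action.

Given $k,D,T$ and $\epsilon,\delta\in(0,1]$, set
$$\eta=\epsilon/20,\quad \mu=\min\{1,(D\eta^2)^{1/3}\},\quad G=\lceil\mu/\eta\rceil,\quad K=\lceil\log_2(1/\eta)\rceil,\quad\lambda=\ln(6DT/\delta).$$
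Let $W$ be the least integer with $W\ge2$ and $k(1+G\ln W)\le\eta W$. Finally, set
$$H=\sum_{a=1}^{2W}\frac1a,\qquad p=\frac{\mu}{DH},\qquad m=\lceil32Kk/p\rceil .$$

### 3.1 Subproblems of *ProbeAndHold*

**Weighting the Table** Each table entry has a positive integer weight $z_v$. The tentative action is that of an awake table entry, drawn in proportion to its weight. Weights follow a rounded version of the multiplicative updates of [3, 5].

**Keeping the Sample Hidden** Time is divided into *windows*, each ending with its $W$-th charged round. After a charged round, for each dissenter $v$ and each $a\le2W$, we independently create a probe on $v$ with deadline $a$, with probability $p/a$. A probe ages by one whenever $v$ dissents, and is *due* when its age reaches its deadline. It has no effect on the algorithm's behavior before that round, and it is deleted afterwards. So the attacker never learns anything about the probes that remain.

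**Overriding and Nominating** A probe records its specialist's total reward $R$ since its creation. It also keeps a *stake* $w\in[0,1]$, updated by online gradient ascent [19]. A due probe overrides with probability $w/K$, unless $K$ other due probes precede it. It nominates with probability $(R-G/2)_+/(a+1)$, which is a shrunken estimate of the average reward.

**Bounding the Size of the Table** The table is a Misra–Gries summary [12] of the stream of nominations, with $m$ counters.

The exponent $2/3$ comes from balancing the two parts. Ignoring logarithms, the table has $kD/\mu$ entries. A window creates about $\mu W\approx k\mu^2/\epsilon^2$ probes. These are equal when $\mu^3=D\epsilon^2$.

> **PROBEANDHOLD** (initially the table is empty and there are no probes)
>
> **Prediction Rule**
> 1. Draw an awake table entry $v$ with probability proportional to $z_v$, and let $\tilde y_t$ be its recommendation. If no entry is awake, use any awake specialist.
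> 2. Add one to the age of every probe whose specialist dissents. List the due probes in order of creation.
> 3. Draw $j$ uniformly from $\{1,\dots,K\}$. If there is a $j$-th due probe, then with probability equal to its stake, output its specialist's recommendation. In all other cases output $\tilde y_t$.
>
> **Update Rule**
>
> 4. For each awake table entry, set $z_v:=\lceil z_v(1+\eta r_t(v))\rceil$.
> 5. For each probe whose specialist $v$ dissents, set $R:=R+r_t(v)$ and $w:=\min\{1,(w+r_t(v)/G)_+\}$.
> 6. Each due probe, of age $a$, independently nominates its specialist with probability $(R-G/2)_+/(a+1)$. Delete the due probes.
> 7. For each nomination of $v$, insert $v$ with weight $1$ and counter $0$ if it is absent, and then add one to its counter.
> 8. While the table has more than $m$ entries, *decrement*: subtract one from every counter and remove the entries whose counter is $0$.
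> 9. If the round is charged, then for each dissenter $v$ and each $a\in\{1,\dots,2W\}$, with probability $p/a$ create a probe on $v$ with deadline $a$, age $0$ and $R=w=0$. If the round ends a window, delete all probes.

Figure 1: The complete ProbeAndHold algorithm.

If there are ever more than $2\mu W+\lambda$ probes, or a weight exceeds $e^{2\lambda}$, the algorithm gives up and acts arbitrarily from then on. We analyze it without this rule, and show that the rule is unlikely to apply.

### 3.2 Analysis

A *record* is a table entry or a probe. It consists of one specialist's name and $O(\lambda+\log(2k/\epsilon))$ further bits.

**Theorem 3.1** *Let $\rho=D+(D/\epsilon)^{2/3}$. ProbeAndHold stores $O(k\rho\log^2(2k/\epsilon)+\lambda)$ records. There is a number $A=O\big(\lambda\,(1/\epsilon+\rho\log(2k/\epsilon))\big)$ with the following property. Against any adaptive attacker, with probability at least $1-\delta$, every $k$-schedule satisfies*
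$$L\le M+\epsilon T+NA .$$
*Under classification loss, on the same event, every $k$-schedule satisfies*
$$L\le(1+\epsilon)M+NA .$$
*These guarantees hold even if the attacker also sees the table, the past tentative actions and all probes that have already been due.*

We may assume that the attacker is deterministic. Let $C$ be the number of charged rounds. For an interval $J$, let $R(v,J)=\sum_{t\in J}r_t(v)$.

Call $(s,v)$ a *site* if round $s$ is charged and $v$ dissents in it. There are at most $DC$ sites. The site *has age $a$ in round $t$* if $t$ lies in the same window as $s$ and is the $a$-th round after $s$ in which $v$ dissents. We consider only ages $a\le2W$.

Each site has $2W$ *coins*, tossed in step 9. We say that coin $a$ is *examined* in the round in which the site has age $a$. All probes from one site compute the same values of $w$ and $R$, and we attach these values to the site whether or not it has a probe. Let $w_a$ be the stake available in step 3 at age $a$, and let $R_a$ be the total reward after step 5 at age $a$.

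Let $\mathcal G_t$ consist of the attacker's moves and the tentative actions through round $t$, together with all random choices in earlier rounds except the unexamined coins.

**Lemma 3.2** *Given $\mathcal G_t$, the coins examined in round $t$ are independent, and a coin of age $a$ is heads with probability $p/a$. If $Q_t$ is the number of due probes and $q_t=\mathbb E[Q_t\mid\mathcal G_t]$, then $q_t\le\mu$ and $\sum_tq_t\le\mu C$.*

*Proof.* The sites and their ages in round $t$ are determined by $\mathcal G_t$. Each coin is examined at most once. Before that, it affects neither the actions, nor the table, nor the ages of the sites, nor anything the attacker sees. Tossing each coin only when it is examined therefore gives the same joint distribution, which proves the first claim.

Distinct sites of one specialist have distinct ages in round $t$, so $q_t\le DpH=\mu$. Each site contributes at most $pH$ to $\sum_tq_t$. ∎

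Let $Y(v,J)$ count the nominations of $v$ during $J$. Define
$$\Lambda(v,J)=\sum_{t\in J}\ \sum_{\substack{\text{sites of }v\text{ having}\\ \text{an age }a\text{ in round }t}}\frac{p\,(R_a-G/2)_+}{a(a+1)} .$$
The rewards of round $t$ are determined by $\mathcal G_t$. So by Lemma 3.2, the term for round $t$ is the conditional mean of the number of nominations of $v$ in that round, and that number is a sum of conditionally independent Bernoulli variables. Let $Y$ and $\Lambda$ be the totals over all specialists and all rounds.

We first show that the overrides earn a profit proportional to $\Lambda$. Let $\gamma_t=\ell_t(\tilde y_t)-\ell_t(\hat y_t)$ be the profit in round $t$.

**Lemma 3.3** *On every run, $\sum_t\mathbb E[\gamma_t\mid\mathcal G_t]\ge\Lambda/K-\eta C$.*

*Proof.* Fix a site. Let $n$ be the last age it reaches, and let $r_1,\dots,r_n$ be its rewards at these ages. For $u\in\{0,1\}$, the update in step 5 gives
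$$(w_{a+1}-u)^2\le(w_a-u)^2+2(w_a-u)r_a/G+1/G^2 .$$
Summing, and using $w_1=0$, we get for every $a\le n$
$$P_a:=\sum_{j\le a}\Big(w_jr_j+\frac1{2G}\Big)\ \ge\ \max_{u\in\{0,1\}}u\,(R_a-G/2)\ =\ (R_a-G/2)_+ .$$
Summation by parts gives
$$\sum_{a\le n}\frac1a\Big(w_ar_a+\frac1{2G}\Big)=\sum_{a<n}\frac{P_a}{a(a+1)}+\frac{P_n}{n}\ \ge\ \sum_{a\le n}\frac{(R_a-G/2)_+}{a(a+1)} .$$
Multiply by $p$ and sum over the sites. Since $DpH=\mu$ and $G\ge\mu/\eta$,
$$\sum_{\text{sites}}\sum_a\frac pa\,w_ar_a\ \ge\ \Lambda-\frac{\mu C}{2G}\ \ge\ \Lambda-\frac{\eta C}2 .\tag{2}$$

Let $F_t$ be the sum of stake times reward over all probes due in round $t$. By Lemma 3.2, the left side of (2) equals $\sum_t\mathbb E[F_t\mid\mathcal G_t]$.

Given the due probes, the mean of $K\gamma_t$ is the same sum restricted to the first $K$ of them. In a free round, the omitted terms are at most $0$. In a charged round, they total at most $(Q_t-K)_+$, and
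$$\mathbb E[(Q_t-K)_+\mid\mathcal G_t]\le\mathbb E\Big[\tbinom{Q_t}{K+1}\,\Big|\,\mathcal G_t\Big]\le\frac{\mu^{K+1}}{(K+1)!}\le2^{-K}\le\eta .$$
Hence $K\sum_t\mathbb E[\gamma_t\mid\mathcal G_t]\ge\Lambda-\frac32\eta C$. The lemma follows because $K\ge5$. ∎

Next we show that a specialist cannot outperform the table by much without generating nominations, however its rewards are ordered. The kernel $1/(a(a+1))$ in $\Lambda$ is matched by the edge probabilities of a random path.

**Lemma 3.4** *On every run, for every $v$ and every interval $J$ within one window,*
$$R(v,J)\le1+G\ln W+\frac8p\,\Lambda(v,J).$$

*Proof.* Let $t_0<\dots<t_n$ be the charged rounds of $J$ in which $v$ dissents. If there are none, then $R(v,J)\le0$. Otherwise $n+1\le W$. Put $Z_i=R(v,(t_0,t_i])$. All other rounds of $J$ give $v$ reward at most $0$, so $R(v,J)\le1+Z_n$.

Suppose that $i<j$ and $Z_j>Z_i$. In $(t_i,t_j]$, the specialist dissents in $j-i$ charged rounds, each with reward at most $1$. Every free dissent has reward $-1$, so there are fewer than $j-i$ of those. Thus in round $t_j$ the site $(t_i,v)$ has an age $a<2(j-i)\le2W$, and $R_a=Z_j-Z_i$. Since $a(a+1)\le4(j-i)(j-i+1)$,
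$$\sum_{i<j}\frac{(Z_j-Z_i-G/2)_+}{(j-i)(j-i+1)}\le\frac4p\,\Lambda(v,J).\tag{3}$$

Give the indices $0,\dots,n$ independent uniform priorities in $[0,1]$. Mark an index if its priority exceeds all those to its left, or all those to its right. The marked indices, in increasing order, form a path from $0$ to $n$. Its expected number of edges is $2\sum_{i=2}^{n+1}1/i\le2\ln W$.

If $(i,j)$ is an edge, then $i$ and $j$ have the two highest priorities among $i,\dots,j$. This happens with probability $2/((j-i)(j-i+1))$. Along the path,
$$Z_n=\sum_{\text{edges }(i,j)}(Z_j-Z_i)\le\sum_{\text{edges }(i,j)}\Big(\frac G2+(Z_j-Z_i-G/2)_+\Big).$$
Take expectations over the priorities and apply (3). ∎

The last lemma handles specialists that stay in the table. Let $C(v,J)$ count the charged rounds of $J$ in which $v$ is awake.

**Lemma 3.5** *Except with probability $e^{-\lambda}$, all weights stay at most $e^{2\lambda}$, and the following holds for all $v$ and $J$. If $v$ is in the table at the start of every round of $J$, then*
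$$R(v,J)\le2\lambda/\eta+2\eta\,C(v,J).$$

*Proof.* Let $\Phi_t$ be the total weight in the table after step 7 of round $t$, with $\Phi_0=0$. Given the past and the attacker's move, step 1 makes the sum of $z_vr_t(v)$ over the table have mean zero. Each awake specialist adds at most $1$ more, through rounding or insertion. So $\Phi_t+D(T-t)$ is a nonnegative supermartingale. Except with probability $e^{-\lambda}$, it stays at most $DTe^\lambda\le e^{2\lambda}$.

On this event, $\prod_{t\in J}(1+\eta r_t(v))\le e^{2\lambda}$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$R(v,J)\le2\lambda/\eta+\eta\sum_{t\in J}r_t(v)^2 .$$
We may assume that $R(v,J)>0$. Then $v$ has fewer free dissents than charged dissents in $J$, so the last sum is at most $2C(v,J)$. ∎

*Proof of Theorem 3.1.* **Good events.** We use Lemma 3.5 and the following five statements.

(i) $Y\le2\Lambda+\lambda$. By (1), this fails with probability at most $e^{-\lambda}$.

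(ii) $\Lambda(v,J)\le2Y(v,J)+2\lambda$ for all $v$ and $J$. Both $\Lambda(v,\cdot)$ and $Y(v,\cdot)$ vanish on rounds where $v$ sleeps, so it suffices to treat intervals that start with $v$ awake. Apply (1) from each round $s$ onward, to the $j$-th awake specialist of round $s$, for each $j\le D$. The failure probability is at most $DTe^{-\lambda}$.

(iii) There are at most $C/2+\lambda$ overrides. The conditional probability of an override in round $t$ is at most $q_t/K$, and these sum to at most $C/5$. By (1), the failure probability is at most $e^{-\lambda}$.

(iv) $\sum_t\gamma_t\ge\Lambda/K-2\eta C-\lambda/\eta$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the exponential of
$$\sum_t\big(\eta\,\mathbb E[\gamma_t\mid\mathcal G_t]-\eta\gamma_t-\eta^2\,\mathbb E[\gamma_t^2\mid\mathcal G_t]\big)$$
is a supermartingale. Also $\gamma_t=0$ unless there is an override, so $\sum_t\mathbb E[\gamma_t^2\mid\mathcal G_t]\le C$. By Ville's inequality and Lemma 3.3, the failure probability is at most $e^{-\lambda}$.

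(v) No window creates more than $2\mu W+\lambda$ probes. A window's coins can be taken from an independent array with $WD$ rows, whose expected number of heads is $WDpH=\mu W$. By (1), the failure probability over all windows is at most $Te^{-\lambda}$.

The total failure probability is at most $6DTe^{-\lambda}=\delta$. Assume that no failure occurs. Then the algorithm never gives up. None of these events refers to a particular schedule.

**Regret of the tentative actions.** Fix a $k$-schedule and let $\tilde L=\sum_t\ell_t(\tilde y_t)$. Exactly one pair is responsible for each round, so
$$\tilde L-M=\sum_{(v,I)}R(v,I),\qquad\qquad\sum_{(v,I)}C(v,I)=C .$$
For a pair $(v,I)$, consider the last round of $I$ at whose start $v$ is absent from the table. Let $I'$ be the part of $I$ before that round, and $I''$ the part after it. If there is no such round, let $I'$ be empty and $I''=I$. Then $R(v,I)\le R(v,I')+1+R(v,I'')$, and Lemma 3.5 applies to $I''$.

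If $I'$ is nonempty, the counter of $v$ is zero at its end. So $Y(v,I')$ is at most the number of decrements during $I'$. Each decrement removes more than $m$ units from the counters, so there are at most $Y/m$ decrements in the whole run. Each one falls in at most $k$ of the intervals. With (ii), this gives
$$\sum_{(v,I)}\Lambda(v,I')\le\frac{2kY}{m}+2N\lambda .$$

Now cut the intervals $I'$ at the ends of windows. At most $C/W$ windows end, and each end cuts at most $k$ intervals. So there are at most $N+kC/W$ pieces, and Lemma 3.4 applies to each. Altogether,
$$\tilde L-M\le\Big(N+\frac{kC}W\Big)(1+G\ln W)+\frac{16}{p}\Big(\frac{kY}m+N\lambda\Big)+N\Big(1+\frac{2\lambda}\eta\Big)+2\eta C .$$
By the choice of $W$, we have $(kC/W)(1+G\ln W)\le\eta C$. By the choice of $m$ and by (i), we have $16kY/(pm)\le Y/(2K)\le\Lambda/K+\lambda$. Since $N\ge1$,
$$\tilde L-M\le\frac\Lambda K+3\eta C+NA_0,\qquad\text{where }A_0=2+G\ln W+\frac{16\lambda}p+\frac{2\lambda}\eta+\lambda .$$

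**The cancellation.** We have $L=\tilde L-\sum_t\gamma_t$. When we subtract (iv), the terms $\Lambda/K$ cancel:
$$L\le M+5\eta C+N(A_0+\lambda/\eta).\tag{4}$$
The first guarantee follows from $C\le T$.

Under classification loss, $C=\tilde L$. By (iii), $C\le L+C/2+\lambda$, so $C\le2L+2\lambda$. Substituting in (4) gives
$$(1-\epsilon/2)L\le M+N(A_0+\lambda/\eta+\lambda).$$
Since $1/(1-\epsilon/2)\le1+\epsilon\le2$, both guarantees hold with $A=2(A_0+\lambda/\eta+\lambda)$.

**Sizes.** Put $\xi=\log(2k/\epsilon)$. Since $\eta\le\mu\le1$, we have $G\le2\mu/\eta\le2/\eta$. Hence $W=O(k\mu\xi/\eta^2)$, and $K$, $H$ and $\ln W$ are all $O(\xi)$. Also $D/\mu=O(\rho)$ and $(\mu/\eta)^2=O(\rho)$. It follows that $G=O(\rho)$, $1/p=O(\rho\xi)$, $m=O(k\rho\xi^2)$ and $\mu W=O(k\rho\xi)$. These give the stated bounds on $A$ and on the number of records. Every counter is at most $T(2\mu W+\lambda)$ and every weight is at most $e^{2\lambda}$, which gives the stated record size. ∎

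## 4 A Matching Lower Bound

In this section the learner may know the round number, use unlimited computation, and read a private random tape that does not count toward its memory. The attacker sees only the learner's outputs.

**Theorem 4.1** *There is an absolute constant $c>0$ such that the following holds whenever $\epsilon\le10^{-3}$, $k\ge\log_2(1/\epsilon)$ and $T\ge k/\epsilon^2$.*

*(a) Suppose that $2^d\ge k\epsilon^{-2/3}$. For every learner with at most $ck\epsilon^{-2/3}/\log_2(1/\epsilon)$ bits, some adaptive attacker forces $\mathbb E[L-M^*]\ge2\epsilon T$. Here $M^*$ is the number of mistakes of the best fixed IPtree with at most $k$ leaves.*

*(b) Suppose that $2\log_2(1/\epsilon)\le D\le(1000\epsilon)^{-2}$. For every learner with at most $ck(D/\epsilon)^{2/3}/\log_2(1/\epsilon)$ bits, some adaptive attacker with at most $D$ awake specialists per round forces $\mathbb E[L-M^*]\ge2\epsilon T$. Here $M^*$ is the loss of the best static $k$-schedule.*

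Since $M^*\le T$, we also get $\mathbb E[L-(1+\epsilon)M^*]\ge\epsilon T$. So no additive term $o(T)$ can rescue a guarantee with factor $1+\epsilon$.

**Sources** Let $g$ and $b$ be powers of two, and let $h\ge1$. There are $g$ *groups*, each with $b$ *blocks*, and each block has $h$ *sources*. Put
$$q=bh,\qquad n=gq,\qquad\beta=\frac1{40\sqrt q}.$$
Each source $i$ is independently *hot* ($\theta_i=1$) with probability $1/3$, and *cold* ($\theta_i=0$) otherwise. The vector $\theta$ is drawn once.

Each round presents one block, and each source $i$ in it emits a bit $X_i$. The learner selects one of these sources or a default action. Selecting source $i$ has loss $1-X_i$.

In part (a), $h=1$, the source is an address and its bit is the label. Selecting the source means predicting $1$, and the default action is predicting $0$, with loss $X_i$. In part (b), the default action has loss $1/2$. In both cases, the gain of source $i$ over the default is $\kappa(X_i-1/2)$, where $\kappa=2$ in (a) and $\kappa=1$ in (b).

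**The Attack** An *epoch* cycles $q$ times through all the blocks, so it has $gbq=nb$ rounds. Once the learner selects a source, that source is *burned* for the rest of the epoch and emits fair bits. An unburned source emits $1$ with probability $1/2+\beta(2\theta_i-1)$, using fresh randomness each time. In a final incomplete epoch, all bits are fair.

**The Comparator** In each group, choose one source uniformly at random, once and for all. If it is hot, follow it on its block. Use the default everywhere else.

In (a), place the sources under the $gb$ prefixes of length $\log_2(gb)$, with each group forming a subtree. The comparator is then an IPtree with at most $g(1+\log_2b)$ leaves.

In (b), take one specialist per source, awake on its block. Also take one specialist for each dyadic range of blocks within a group, awake on that range and recommending the default. Then $h+1+\log_2b$ specialists are awake in each round, and the comparator is a static schedule with at most $g(1+\log_2b)$ pairs.

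**Lemma 4.2** *If the learner has $S\le n/400$ bits and $T\ge nb$, then its expected regret to this comparator is at least $T/(480\,b^{3/2}h^{1/2})$.*

*Proof.* Fix a complete epoch, and let $U$ be the set of sources that the learner selects in it.

Given $\theta$ and the past, the learner's selection is independent of the current bits. Its first selection of source $i$ has expected gain $\kappa\beta(2\theta_i-1)$, and later selections have expected gain $0$. So its expected gain over the default is $\kappa\beta\,\mathbb E\sum_{i\in U}(2\theta_i-1)$.

The comparator follows a given hot source with probability $1/q$. Each unburned appearance of that source has expected gain $\kappa\beta$, and there are $q$ of them if $i\notin U$. So the comparator's expected gain is at least $\kappa\beta\,\mathbb E\sum_{i\notin U}\theta_i$. The expected regret in the epoch is therefore at least
$$\kappa\beta\Big(\frac n3-3\,\mathbb E\sum_{i\in U}\big(\theta_i-\tfrac13\big)\Big).\tag{5}$$

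It remains to show that $U$ is nearly uncorrelated with $\theta$. Draw in advance the $nq$ biased bits that the sources would emit in this epoch if they were never burned, and call this array $X$. Also draw the fair bits that replace them after burning. Let $V$ consist of both arrays, the learner's tape, and its memory at the start of the epoch. Then $V$ determines $U$.

The tape and the fair bits are independent of $\theta$. Given $\theta$, the array $X$ is independent of the rest of $V$. Measuring information in nats,
$$I(\theta;V)\le S+I(\theta;X)\le S+nq\cdot\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\beta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le S+4\beta^2nq\le\frac n{200}.$$
The $\theta_i$ are independent, so $\sum_iI(\theta_i;V)\le I(\theta;V)$. By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb E\sum_{i\in U}\big(\theta_i-\tfrac13\big)=\sum_i\Big(\Pr[i\in U,\ \theta_i=1]-\Pr[i\in U]\Pr[\theta_i=1]\Big)\le\sum_i\sqrt{\frac{I(\theta_i;V)}2}\le\frac n{20}.$$
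Hence (5) is at least $\beta n/6$, which is $\beta/(6b)=1/(240\,b^{3/2}h^{1/2})$ per round. Complete epochs cover at least half of the rounds, and the remaining rounds have expected regret zero. ∎

*Proof of Theorem 4.1.* Take $h=1$ in (a) and $h=\lfloor D/2\rfloor$ in (b). Let $b$ be the largest power of two with $1000\,\epsilon\,b^{3/2}h^{1/2}\le1$. It exists by the hypotheses, and
$$\tfrac1{200}\,\epsilon^{-2/3}h^{-1/3}\le b\le\tfrac1{100}\,\epsilon^{-2/3}h^{-1/3}.$$
In particular, $1+\log_2b\le\log_2(1/\epsilon)$. Let $g$ be the largest power of two that is at most $k/\log_2(1/\epsilon)$.

The comparator then has size at most $k$. In (a) we have $gb\le2^d$, and in (b) at most $D$ specialists are awake. Since $h\le\epsilon^{-2}$, an epoch has $gb^2h\le k/\epsilon^2\le T$ rounds. Finally,
$$n=gbh\ge\frac{k\,(h/\epsilon)^{2/3}}{400\log_2(1/\epsilon)} .$$
For small enough $c$, the learner has at most $n/400$ bits, and Lemma 4.2 gives regret at least $2\epsilon T$. The best comparator in hindsight does at least as well as the random one. ∎

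## 5 Implications

Taking $D=2(d+1)$ in Theorem 3.1 gives the following guarantee for the problem of [17].

**Corollary 5.1** *Using $\tilde O(k/\epsilon^{2/3})$ bits, against any adaptive attacker and with probability at least $1-\delta$, ProbeAndHold makes at most*
$$(1+\epsilon)M+\tilde O\Big(\frac{k(R+1)+\Delta}{\epsilon}\Big)$$
*mistakes, simultaneously for every adaptive IPtree of size $k$ with $M$ mistakes, $\Delta$ label changes and $R$ reconfigurations. The hidden factors are polynomial in $d$ and $\log(2kT/(\epsilon\delta))$.*

We can also fix the memory and ask for the best possible regret.

**Corollary 5.2** *Let $T\ge2$, $\log_2T\le k\le T$, $2^d\ge k^{2/3}T^{1/3}$ and $S\ge k$. For learners with $S$ bits facing adaptive attackers, the minimax expected regret against fixed IPtrees with at most $k$ leaves is $\tilde\Theta(\sqrt{kT}+T(k/S)^{3/2})$. The hidden factors are polynomial in $d$ and $\log T$.*

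*Proof.* For the upper bound, take $\delta=1/T$ and $\epsilon=\max\{\sqrt{k/T},\,P\,(k/S)^{3/2}\}$. Here $P$ is a polynomial in $d$ and $\log T$, large enough that the algorithm fits in $S$ bits. The expected regret is at most $\epsilon T+\tilde O(k/\epsilon)+1$. If $\epsilon>1$, the trivial bound $T$ suffices.

For the lower bound, first choose $k$ addresses separated by a $k$-leaf tree, and present them in turn with fair random labels. By Khintchine's inequality, this forces regret $\Omega(\sqrt{kT})$. Next put $\epsilon=(ck/(S\log_2T))^{3/2}$, where we may assume that $c\le1/100$. If $\epsilon<\sqrt{k/T}$, the first bound already gives $\Omega(\epsilon T)$. Otherwise all the hypotheses of Theorem 4.1(a) hold, and the regret is at least $2\epsilon T$. ∎

In this range, the regret $\tilde O(\sqrt{kT})$ of a learner with unlimited memory is thus attainable with about $k^{2/3}T^{1/3}$ bits, and not with substantially fewer.

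Theorem 3.1 also applies to other families of rules. For example, partitions of source–destination pairs into $k$ products of prefixes have $D=2(d+1)^2$. Context trees of depth $d$ with $j$ possible labels have $D=j(d+1)$.

## 6 Other Related Work

Regret bounds for prunings without a memory constraint go back to Helmbold and Schapire [10]. Reductions to sleeping experts appear in [7, 11]. The memory-bounded experts problem was introduced by Srinivas et al. [16]. For oblivious sequences it was studied further in [14, 13], and Braverman et al. [4] recently obtained interval regret bounds in polylogarithmic space. Our lower bound uses adaptivity and makes no claim about oblivious sequences.

The closest earlier work is the adaptive-adversary part of Peng and Rubinstein [13], and we owe two ideas to it. Their algorithm observes sampled experts before using them, uses each sample once, and moves unusually good experts to a long-term pool. Their attacker spoils the experts played during the current epoch. In their setting, all $n$ experts are awake in every round and the comparator is a single expert. We do not improve their bounds for that setting.

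What is new here is a space bound that does not grow with the number of specialists, apart from the length of their names, and that holds for $k$ changing rules. It comes from the harmonic deadlines, from Lemmas 3.3 and 3.4, and from paying for evictions with the profit of the overrides. Our lower bound also differs from theirs. It needs only one predicted bit per round, and it uses small biases in place of a reduction from set disjointness.

Woodruff, Zhang and Zhou [18] use differential privacy to hide an experts algorithm's sample, following [9]. See [2] for the general framework of robust streaming. Asi et al. [1] use accumulated gains to pay for delaying new subscriptions to experts. Their adversary is oblivious, and their resource is the number of distinct experts followed.

Sampling an item and then counting it exactly is the sample-and-hold method of Estan and Varghese [6]. The random path in Lemma 3.4 is the path between the extreme keys of a treap [15], and the inequality is in the spirit of the Garsia–Rodemich–Rumsey lemma [8].

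## 7 Conclusion

Against an attacker who reacts to past decisions, tracking the best $k$-leaf IPtree within a factor $1+\epsilon$ takes $\tilde\Theta(k/\epsilon^{2/3})$ bits, under the size conditions of Theorem 4.1. The algorithm that attains this bound can publish its whole table and needs to hide only the probes that are not yet due. We have not determined the exact dependence on $d$ or the logarithmic factors. We have also assumed that blocked traffic is still labeled. It would be useful to know how the exponent changes when it is not.

## References

[1] ASI, H., FELDMAN, V., KALE, S., KOREN, T., SINGHAL, M., AND TALWAR, K. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113 (2026).

[2] BEN-ELIEZER, O., JAYARAM, R., WOODRUFF, D. P., AND YOGEV, E. A framework for adversarially robust streaming algorithms. In *Proceedings of PODS* (2020).

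[3] BLUM, A., AND MANSOUR, Y. From external to internal regret. In *Proceedings of COLT* (2005).

[4] BRAVERMAN, V., GARG, S., WANG, C., WOODRUFF, D. P., AND ZHOU, S. Online learning with limited information in the sliding window model. arXiv:2601.03533 (2026).

[5] CESA-BIANCHI, N., MANSOUR, Y., AND STOLTZ, G. Improved second-order bounds for prediction with expert advice. *Machine Learning 66* (2007).

[6] ESTAN, C., AND VARGHESE, G. New directions in traffic measurement and accounting. In *Proceedings of ACM SIGCOMM* (2002).

[7] FREUND, Y., SCHAPIRE, R. E., SINGER, Y., AND WARMUTH, M. K. Using and combining predictors that specialize. In *Proceedings of STOC* (1997).

[8] GARSIA, A. M., RODEMICH, E., AND RUMSEY, H. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana University Mathematics Journal 20* (1970).

[9] HASSIDIM, A., KAPLAN, H., MANSOUR, Y., MATIAS, Y., AND STEMMER, U. Adversarially robust streaming algorithms via differential privacy. In *Proceedings of NeurIPS* (2020).

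[10] HELMBOLD, D. P., AND SCHAPIRE, R. E. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning 27* (1997).

[11] LUO, H., AND SCHAPIRE, R. E. Achieving all with no parameters: AdaNormalHedge. In *Proceedings of COLT* (2015).

[12] MISRA, J., AND GRIES, D. Finding repeated elements. *Science of Computer Programming 2* (1982).

[13] PENG, B., AND RUBINSTEIN, A. Near optimal memory-regret tradeoff for online learning. In *Proceedings of FOCS* (2023). arXiv:2303.01673.

[14] PENG, B., AND ZHANG, F. Online prediction in sub-linear space. In *Proceedings of SODA* (2023).

[15] SEIDEL, R., AND ARAGON, C. R. Randomized search trees. *Algorithmica 16* (1996).

[16] SRINIVAS, V., WOODRUFF, D. P., XU, Z., AND ZHOU, S. Memory bounds for the experts problem. In *Proceedings of STOC* (2022).

[17] VENKATARAMAN, S., BLUM, A., SONG, D., SEN, S., AND SPATSCHECK, O. Tracking dynamic sources of malicious activity at Internet-scale. In *Proceedings of NIPS* (2009).

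[18] WOODRUFF, D. P., ZHANG, F., AND ZHOU, S. Streaming algorithms for learning with experts: Deterministic versus robust. arXiv:2303.01709 (2023).

[19] ZINKEVICH, M. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML* (2003).
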